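# Nonlinear Dependent Component Analysis from Channel Pairs: Exact Identifiability Conditions

Claude

*Autonomous unpublished manuscript*

***Abstract*—This work asks whether the unknown distortions in a simplex-structured post-nonlinear mixture can be identified when each sample reveals only two of the $M$ channels. Existing guarantees for $K$ components use an equation that couples at least $K$ simultaneously observed channels. We give an exact answer for every graph of observed pairs. With $K$ unknown, a channel's distortion is identifiable if and only if its diagonal entry in a partial Gram matrix of the mixing system cannot be lowered without losing positive semidefinite completability. If this condition fails at every channel and $K\ge4$, identifiability can fail even when $K$ and the generic mixing matrix are known. As consequences, we obtain a sharp bound on the number of pairs needed, and a phase transition at $M=K(K-1)$ when only pairs across two groups of channels are observed.**

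***Index Terms*—post-nonlinear mixture, probability simplex, identifiability, pairwise marginals, matrix completion**

## I. Introduction

In many sensing problems, an observation is a weighted average of a few prototypes, and each sensor distorts its reading in an unknown way. Yang *et al.* [1] and Lyu and Fu [2], [3] showed that such distortions can be removed without supervision. Their method learns one scalar function per channel so that the outputs sum to one. The argument was later extended to general latent subspaces [4].

These results differentiate an equation that holds on the data manifold. With $K$ components, the equation involves at least $K$ channels, because any $K-1$ generic channels fill an open set. One might therefore expect that $K$ channels must be read together.

However, the implementation in [2] suggests otherwise. Its training loss is quadratic in the channel outputs, so each term involves at most two channels. This raises a question: *if every sample reveals just two channels, which pairs must be observed for the distortions to be identifiable?* The question concerns the information in the data. A bivariate distribution contains far more than a quadratic loss extracts, so a better criterion might succeed with fewer pairs.

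Our contribution is threefold. First, we give a necessary and sufficient condition for each channel when $K$ is unknown (Theorem 2). It depends only on the mixing matrix and the observed pairs, and it needs no differentiability and no upper bound on $M$. Second, we show that if the condition fails at every channel, no criterion succeeds for all latent densities, even when the mixing matrix is supplied (Theorem 3). This is the main technical result. Third, we evaluate the condition for several observation patterns. In one of them, unknown distortions double the number of channels required.

## II. Background

### A. Post-Nonlinear Mixtures on the Simplex

The model of [1]–[3] is

$$x=g(y),\qquad y=As,\qquad s\in\Delta=\{s\in\mathbb R^K: s\ge0,\ \mathbf 1^\top s=1\},\tag{1}$$

where $A=[a_1,\dots,a_K]\in\mathbb R^{M\times K}$, and $g$ applies a continuous injective function $g_m:\mathbb R\to\mathbb R$ to channel $m$. Put $d=K-1$ and $z=(s_1,\dots,s_d)^\top$. Then

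$$y=a_K+Bz,\qquad B=[a_1-a_K,\dots,a_d-a_K].$$

We write $b_m^\top$ for the rows of $B$, $V$ for its range, $e_m$ for the unit vectors of $\mathbb R^M$, and $D=K(K-1)/2$.

### B. Prior Art

With complete samples, the following is known.

**Theorem 1** [3] *Let $3\le K\le M\le D$. For almost every $A$, if invertible functions $f_m$ satisfy $\sum_m f_m(x_m)=1$ for all $s\in\Delta$, and every $f_m\circ g_m$ is twice differentiable, then every $f_m\circ g_m$ is affine.*

The statement in [2] omits the bound $M\le D$. The journal version [3] shows that a single sum-to-one equation needs it, and treats larger $M$ in blocks of $K$ channels.

It is classical that least-squares additive criteria depend only on bivariate marginals; see [5], [6]. For *linear* models, two entries per sample can determine the latent subspace [7], and uniqueness of completion is related to graph rigidity [8]. Completion under unknown monotone distortions has been studied with one common link function [9] and with Gaussian latent variables [10]. In the Gaussian case, the univariate marginals already determine the distortions. To our knowledge, no earlier work characterizes the observation patterns that suffice when both the distortions and the latent density are unknown.

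## III. Identifiability from Channel Pairs

### A. Problem Formulation

Let $G$ be a graph on $\{1,\dots,M\}$ without isolated vertices. Each sample reveals $x_T=(x_i,x_j)$ for one edge $T=\{i,j\}$, chosen independently of $s$. With unlimited data, one learns the law of $x_T$ for every edge. For random vectors, we write

$$x\sim\hat x\quad\text{if }x_T\text{ and }\hat x_T\text{ have the same law for every edge }T.$$

Coordinatewise maps preserve this relation.

**Definition 1** A model (1) is *regular* if $K\ge3$, the rows of $B$ are pairwise linearly independent, and $z$ has a lower semicontinuous (l.s.c.) density $p:\mathbb R^d\to[0,\infty]$.

This covers Dirichlet laws and all continuous densities. Let $J_m$ be the set of values that $y_m$ takes on $\{p>0\}$. It is open and contains $y_m$ almost surely. If $p>0$ throughout the interior of the simplex, then $J_m$ is the whole open range of the channel.

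Suppose that a second regular model $\hat x=\hat g(\hat A\hat s)$, with any number of components, satisfies $\hat x\sim x$. Then $h_m=\hat g_m^{-1}\circ g_m$ is a homeomorphism between open intervals containing the supports of $y_m$ and $\hat y_m$. We call $g_m$ *identifiable* if, for every such model, $h_m$ is affine on each interval in $J_m$.

**Definition 2** A *completion* is a positive semidefinite (PSD) matrix that agrees with $BB^\top$ on the diagonal and on the edges of $G$. Let $W$ be the sum of the ranges of all completions. Channel $m$ is *tied* if $e_m\notin W$.

Clearly $V\subseteq W$, and averaging finitely many completions gives one with range $W$. Hence channel $m$ is untied exactly when $C-te_me_m^\top\succeq0$ for some completion $C$ and some $t>0$. No channel is tied exactly when a positive definite completion exists.

### B. Nonlinearity Removal

Let $\omega\in\mathbb R^{M+d}$ have a smooth radial density that is positive exactly on the open unit ball. The vector $\omega_{[r]}$ of its first $r$ coordinates has a density $\phi_r$ of the same kind. By rotation invariance, for every $M\times r$ matrix $F$ with $r\le M$,

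$$FF^\top\text{ is a completion}\quad\Longrightarrow\quad F\omega_{[r]}\sim B\omega_{[d]}.\tag{2}$$

The first lemma shows that $W$ describes exactly where the observed pairs confine the data.

**Lemma 1** *In a regular model, the following hold.*

1) *Every random vector $\tilde y\sim y$ lies in $a_K+W$ almost surely.*
2) *Some bounded $\tilde y\sim y$ has an l.s.c. density on $a_K+W$.*

*Proof:* 1) Since $\|z\|\le1$, we have $\Sigma=\mathbb E[zz^\top]\preceq I$. Therefore

$$\mathbb E[(\tilde y-a_K)(\tilde y-a_K)^\top]+B(I-\Sigma)B^\top$$

is a completion. Both terms are PSD, so the range of the first lies in $W$.

2) We first write $p$, almost everywhere, as a countable mixture of shifted and dilated copies of $\phi_d$. A nonnegative integrable l.s.c. function is an increasing limit of dyadic step functions. It thus dominates a step function with finitely many steps and at least half its integral. Inscribe a multiple of a copy of $\phi_d$ under each step, and subtract. This removes a fraction of the integral bounded below in terms of $d$ alone, and leaves a nonnegative l.s.c. function. Iterating gives the mixture.

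Hence $z$ has the law of $c+\ell\omega_{[d]}$, where $(c,\ell)$ is bounded, discrete and independent of $\omega$, and $\ell>0$. Choose $F$ of full column rank $r$ such that $FF^\top$ is a completion with range $W$. By (2),

$$\tilde y=a_K+Bc+\ell F\omega_{[r]}\sim y.$$

The density of $\tilde y$ on $a_K+W$ is a sum of nonnegative continuous functions, so it is l.s.c. ■

**Theorem 2 (Exact Identifiability)** *In a regular model, $g_m$ is identifiable if and only if channel $m$ is tied. If it is untied, every diffeomorphism of $\mathbb R$ occurs as $h_m$ for some regular model with $\hat x\sim x$.*

*Proof:* Let $m$ be tied, and choose $q\perp W$ with $q_m\ne0$. Consider a regular model with $\hat x\sim x$, and put $k_j=h_j^{-1}$. Whenever $\tilde y\sim\hat y$, we have $k(\tilde y)\sim y$. Lemma 1 then gives

$$\sum_jq_jk_j(\tilde y_j)=q^\top a_K\quad\text{almost surely.}\tag{3}$$

We use (3) twice.

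First, take $\tilde y=\hat y$. By continuity, (3) holds at every point of the open set $\{\hat p>0\}$. For each $j\ne m$, choose a direction $v_j$ with $\hat b_j^\top v_j=0$ and $\hat b_m^\top v_j=1$. Differentiate (3) along all these directions in the sense of distributions, as in the Darmois–Skitovich argument [11]. Only the $m$th term survives, and $k_m^{(M-1)}=0$ on $\hat J_m$. Thus $k_m$ is a polynomial on each interval in $\hat J_m$.

Second, take the $\tilde y$ that Lemma 1 provides for the second model. Then (3) holds on a nonempty relatively open subset of a translate of $\hat W$. If $e_m\in\hat W$, moving along $e_m$ shows that $k_m$ is constant on an interval, which is impossible. So $m$ is also tied in the second model.

We may now exchange the two models and conclude that $h_m$ is a polynomial on each open interval $I\subseteq J_m$. The interval $h_m(I)$ has positive probability under $\hat y_m$, so it meets $\hat J_m$. On a subinterval of $I$, the identity $k_m\circ h_m=\mathrm{id}$ is therefore an identity of polynomials. Their degrees multiply to one, so $h_m$ is affine on $I$.

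Conversely, let $e_m\in W$. Let $h$ apply a given diffeomorphism to coordinate $m$ and fix the other coordinates. Then $h$ is a diffeomorphism of $a_K+W$. With $\tilde y$ from part 2) of Lemma 1, the vector $\hat y=h(\tilde y)$ is bounded and has an l.s.c. density on $a_K+W$. Enclose its support in a full-dimensional simplex of $a_K+W$, take the vertices as the columns of $\hat A$, and put $\hat g=g\circ h^{-1}$. The rows of $\hat B$ are pairwise independent because its range contains $V$. This model is regular, and $\hat x=g(\tilde y)\sim x$. ■

### C. Known Mixing Systems

The competing model just constructed has $1+\dim W$ components, which may far exceed $K$. One could hope that knowing $K$ removes the ambiguity, as knowing the rank often does in linear matrix completion. We show that even knowing $A$ does not.

In this subsection, $M\ge K\ge4$ and a positive definite completion $C$ exists. We also assume that $B$ has rank $d$ and pairwise independent rows, and that for every pair $T=\{i,j\}$,

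$$\sum_{l\notin T}n_lb_l\notin\operatorname{span}(b_i,b_j)\quad\text{for all nonzero integer vectors }(n_l).\tag{4}$$

Since $d\ge3$, these three assumptions on $B$ hold for almost every $A$.

We seek a nonlinear scalar function $\varphi$ and random vectors $Y,\hat Y$, both with densities on $V$, such that $\varphi(Y)\sim\hat Y$. The function $\varphi$ will move each coordinate by an amount that depends on its value modulo one. Lemmas 2 and 3 produce random displacements that pairs cannot detect. Lemma 4 writes these displacements into the fractional parts of a vector in $V$.

Let $\gamma$ be the density of $C^{1/2}\omega_{[M]}$. A subscript $T$ on a law or a function denotes its marginal. A superscript $\epsilon$ on a law denotes dilation by $\epsilon$.

**Lemma 2** *For each edge $T$, let $\lambda_T$ be a compactly supported law on $\mathbb R^T$. Suppose that edges sharing a vertex induce the same marginal there. For all small $\epsilon>0$, there is a compactly supported probability density $\mu$ on $\mathbb R^M$ with $\mu_T=\gamma_T*\lambda_T^\epsilon$ for every edge $T$.*

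*Proof:* We first match the marginals near the boundaries of their supports. Let $\mathcal E=\{y:y^\top C^{-1}y\le1\}$ and $r_T(y)=y_T^\top(C_{TT})^{-1}y_T$. On $\mathcal E$ we have $r_T\le1$, with equality only if $C^{-1}y$ is nonzero and supported in $T$. Hence all edges with $r_T(y)=1$ share a vertex. By compactness, for some $\delta\in(0,1)$ the open sets

$$\mathcal U_i=\{y:r_T(y)<1-\delta\text{ for all edges }T\not\ni i\}$$

cover $\mathcal E$. Let $(\chi_i)$ be a smooth partition of unity on $\mathcal E$ subordinate to this cover.

For each $i$, there is a law $\Lambda_i$ on $\mathbb R^M$ with all the prescribed univariate marginals and with marginal $\lambda_T$ on every edge $T\ni i$. To construct it, draw coordinate $i$, then draw its neighbors conditionally independently, and draw the remaining coordinates independently. Put

$$\mu^0=\sum_i(\chi_i\gamma)*\Lambda_i^\epsilon .$$

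This is a smooth probability density that converges uniformly to $\gamma$ as $\epsilon\to0$. Its error on an edge is

$$R_T=\gamma_T*\lambda^\epsilon_T-\mu^0_T=\sum_{i\notin T}(\chi_i\gamma)_T*\big(\lambda_T^\epsilon-(\Lambda_i^\epsilon)_T\big).$$

Thus $R_T$ has zero univariate marginals and tends uniformly to zero. For small $\epsilon$, it is supported in the ellipse $\mathcal K_T=\{r_T\le1-\delta/2\}\subset\mathbb R^T$.

We now correct these errors. For $T=\{i,j\}$, let

$$\Phi_T(y_T)=\int_{-\infty}^{y_i}\int_{-\infty}^{y_j}R_T .$$

Since the marginals of $R_T$ vanish, its integrals over the four quadrants at any point agree up to sign. At a point outside the convex set $\mathcal K_T$, one quadrant misses $\mathcal K_T$. So $\Phi_T$ is supported in $\mathcal K_T$.

Let $\gamma^*$ be $\gamma$ dilated by $1-\delta/8$. Then $\gamma_T^*>0$ on a neighborhood of $\mathcal K_T$. Define

$$\mu=\mu^0+\sum_{T=\{i,j\}}\partial_i\partial_j\Big(\Phi_T\,\frac{\gamma^*}{\gamma^*_T}\Big),$$

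where the sum runs over the edges. The term indexed by $T$ has $T$-marginal $R_T$. Its other pair marginals vanish, because each integrates out $y_i$ or $y_j$. Hence $\mu$ has the required marginals.

Finally, $\Phi_T$, $\partial_i\Phi_T$, $\partial_j\Phi_T$ and $R_T$ tend uniformly to zero, and so does the correction. It is supported in $\operatorname{supp}\gamma^*$, where $\gamma$ has a positive lower bound. Therefore $\mu\ge0$ for small $\epsilon$. ■

Let $\beta$ be the indicator function of $[-\frac12,\frac12)$. The next lemma gives a vector in $V$ that, seen through the edges, appears to contain independent uniform noise in every channel.

**Lemma 3** *There are independent bounded random vectors $v\in V$ and $w\in\mathbb R^M$ such that $w$ has a density and, for every edge $T$, $v_T$ has the density*

$$p_T(t)=\mathbb E\prod_{j\in T}\beta(t_j-w_j).\tag{5}$$

*Proof:* For each ordered edge $(i,j)$, choose $\xi^{ij}\in V$ with $i$th coordinate $1$ and $j$th coordinate $0$. Put $v^0=\sum u_{ij}\xi^{ij}$, where the $u_{ij}$ are independent with density $\beta$. For $T=\{i,j\}$, the pair $v^0_T$ is $(u_{ij},u_{ji})$ plus an independent remainder. Call the law of this remainder $\lambda_T$.

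The $i$th marginal of $\lambda_T$, convolved with $\beta$, is the law of $v_i^0$. The Fourier transform of $\beta$ has isolated zeros, so this marginal does not depend on $T$. Thus Lemma 2 applies. Let $\epsilon w$ have density $\mu$, and put $v=v^0+\epsilon^{-1}B\omega_{[d]}$, with $w$, $v^0$ and $\omega$ independent. By (2), $v_T$ has the law of $w_T$ plus an independent uniform point of the centered unit square. This is (5). ■

Let $\mathbb T=\mathbb R/\mathbb Z$. The next lemma borrows the idea of additive secret sharing.

**Lemma 4** *Fix a channel $j$ and $\eta>0$. There is a uniformly bounded measurable family of random vectors $\Gamma^j[\tau]\in V$, $\tau\in\mathbb T$, with these properties.*

1) *Coordinate $j$ equals $\tau$ modulo one, and every other coordinate is within $\eta$ of an integer.*
2) *For each pair $T\not\ni j$, the law of $\Gamma^j[\tau]_T$ does not depend on $\tau$.*
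3) *If $\tau$ is drawn uniformly, $\Gamma^j[\tau]$ has a continuous density $\rho_j$ on $V$.*

*Proof:* For each pair $T\not\ni j$, let $V_T=\{\xi\in V:\xi_T=0\}$. Kronecker's theorem says that a subspace of $\mathbb R^n$ is dense modulo $\mathbb Z^n$ if no nonzero integer vector is orthogonal to it. By (4), this applies to $V_T$ in the coordinates outside $T$. Hence finitely many vectors of $V_T$ approximate all the points $te_j$, $t\in\mathbb T$, modulo $\mathbb Z^M$, to any given accuracy.

Correct coordinate $j$ by adding a small multiple of a fixed vector of $V_T$ whose $j$th coordinate is one. This gives a bounded measurable map $\xi^T:\mathbb T\to V_T$ such that $\xi^T(t)_j\equiv t$, with all other coordinates as close to integers as we wish.

Let $u\in V$ have a smooth density supported in a sufficiently small ball about zero. Given $u$, draw $(t_T)_{T\not\ni j}$ uniformly subject to $\sum_Tt_T\equiv\tau-u_j$, and put

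$$\Gamma^j[\tau]=u+\sum_{T\not\ni j}\xi^T(t_T).$$

Property 1) is immediate. The coordinates in $T$ do not involve $t_T$, and the remaining shares are i.i.d. uniform and independent of $u$, whatever $\tau$ is. This gives 2). If $\tau$ is uniform, the shares are jointly independent of $u$, which gives 3). ■

**Theorem 3 (Known Mixing Matrix)** *Let $M\ge K\ge4$. For almost every $A$, the following holds for every graph $G$ with no tied channel and every $g$. There are two regular models with the same mixing matrix $A$ and continuous latent densities such that*

$$g(As)\sim\hat g(A\hat s),$$

*while each $h_m$ is a smooth increasing diffeomorphism that is not affine on some interval in $J_m$. Moreover, $s$ and $\hat s$ can be taken within any given distance of any given random vector $s^0\in\Delta$, almost surely.*

*Proof:* *Step 1: the distortion.* Take $v,w$ from Lemma 3 and an integer $L$ with $\|v+w\|_\infty\le L-1$. Let $\sigma$ be smooth and nondecreasing, with $\sigma(t+1)=\sigma(t)+1$ and $\sigma=0$ on $[-\frac14,\frac14]$. Define a smooth $1$-periodic staircase by

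$$\zeta(t)=\sigma(4L|t|)-L,\qquad |t|\le\tfrac12 .$$

It is constant within distance $1/(16L)$ of each point of the grid $\frac1{4L}\mathbb Z$. Fix $\epsilon>0$ with $\epsilon\|\zeta'\|_\infty<1$, and put $\varphi(t)=t+\epsilon\zeta(t)$. This is an increasing diffeomorphism of $\mathbb R$, and it induces one of $\mathbb T$. We apply $\zeta$ and $\varphi$ to vectors coordinatewise.

*Step 2: a pairwise symmetry.* Fix a channel $m$. Let $\nu_m$ be Lebesgue measure on $\mathbb T$. For $j\ne m$, let $\nu_j$ be the uniform law on the $4L$ grid points of $\mathbb T$. For every $j$ and every $|c|\le L-1$,

$$\int2L\,\beta(\zeta(t)-c)\,d\nu_j(t)=1.$$

For $j\ne m$, this holds because $[c-\frac12,c+\frac12)$ contains one integer, which $\zeta$ takes at two grid points. For $j=m$, the preimage of that interval consists of two arcs of length $1/(4L)$.

Given $(v,w)$, draw $\theta_1,\dots,\theta_M\in\mathbb T$ independently, where $\theta_j$ has $\nu_j$-density

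$$\kappa_j(t)=2L\,\beta(\zeta(t)-v_j-w_j).$$

By (5), for an edge $T=\{i,j\}$, the density of $(v_T,\theta_T)$ at $(t,\vartheta)$, with respect to $dt\otimes\nu_i\otimes\nu_j$, is

$$(2L)^2\,p_T(t)\,p_T(\zeta(\vartheta)-t).$$

This is invariant under $t\mapsto\zeta(\vartheta)-t$. Extend $\sim$ to random *states* $(n,\theta)\in\mathbb R^M\times\mathbb T^M$, in which channel $j$ holds $(n_j,\theta_j)$. We have shown that

$$(\zeta(\theta)-v,\theta)\sim(v,\theta).\tag{6}$$

By moving $s^0$ slightly toward the center of $\Delta$, we may assume that it stays a fixed distance from the boundary. Take it independent of everything above, and let $z^0$ be its first $d$ coordinates. For a small $\alpha>0$, put $n^0=Bz^0/\alpha$. Define two states and a channelwise map by

$$\Pi=(n^0-\epsilon v,\theta),\qquad\hat\Pi=(n^0+\epsilon v,\varphi(\theta)),\qquad S(n,\theta)=(n+\epsilon\zeta(\theta),\varphi(\theta)).$$

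The first components of $\Pi$ and $\hat\Pi$ lie in $V$, and (6) gives $S\Pi\sim\hat\Pi$.

*Step 3: setting the fractional parts.* Use Lemma 4 with $\eta=1/(16LM)$. Let $O_j$ be the random operation

$$O_j(n,\theta)=(n+\Gamma^j[\theta_j-n_j],\theta),$$

performed with fresh randomness. It keeps $n$ in $V$ if it starts there. It commutes with $S$ in law, since $S$ preserves $\theta_j-n_j$ modulo one. It also preserves $\sim$. Indeed, on an edge containing $j$, its transition law depends only on the state of that edge. On any other edge, it adds independent noise with a fixed law.

Apply all the $O_j$, with $O_m$ last. This turns $\Pi$ into $(Y,\theta)$ and $\hat\Pi$ into $(\hat Y,\varphi(\theta))$, where $Y,\hat Y\in V$ and

$$Y+\epsilon\zeta(\theta)\sim\hat Y.$$

Now $Y_m\equiv\theta_m$ modulo one. For $j\ne m$, $Y_j$ is within $1/(16L)$ of the grid point $\theta_j$ modulo one. Hence $\zeta(Y)=\zeta(\theta)$, and

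$$\varphi(Y)\sim\hat Y.\tag{7}$$

*Step 4: densities.* Let $n$ be the first component of the state obtained from $\Pi$ just before $O_m$. The earlier operations do not use $\theta_m$. So, given $(v,w,n)$, the variable $\theta_m$ still has density $\kappa_m$. If it were uniform, $Y$ would have conditional density $\rho_m(\cdot-n)$. Since $Y_m\equiv\theta_m$, reweighting shows that $Y$ has the density

$$y\mapsto\mathbb E[\rho_m(y-n)\,\kappa_m(y_m)]$$

on $V$. It is continuous by dominated convergence, because $v_m+w_m$ has no atoms. The same argument applies to $\hat Y$, with $\kappa_m$ replaced by $(\kappa_m\circ\varphi^{-1})\cdot(\varphi^{-1})'$.

Each arc on which $\kappa_m>0$ covers a full period of $\sigma''$, and $\sigma''\not\equiv0$. Thus $\varphi''(Y_m)\ne0$ with positive probability.

*Step 5: returning to the simplex.* The function $\varphi$ does not depend on $m$. Choose $m$ uniformly at random in Steps 2–4. Then (7) and the continuity of the densities persist, and $\mathbb P(\varphi''(Y_j)\ne0)>0$ for every $j$.

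Both $Y-n^0$ and $\hat Y-n^0$ are bounded independently of $\alpha$. For small $\alpha$, the vectors $z=\alpha B^\dagger Y$ and $\hat z=\alpha B^\dagger\hat Y$ therefore define $s,\hat s\in\Delta$ as close to $s^0$ as required. Put

$$h(y)=a_K+\alpha\varphi\big((y-a_K)/\alpha\big),\qquad\hat g=g\circ h^{-1}.$$

By (7), $h(As)\sim A\hat s$, so $g(As)\sim\hat g(A\hat s)$. Each $h_j''$ is nonzero at some point of the open set $J_j$. ■

Together, Theorems 2 and 3 give a dichotomy for $M\ge K\ge4$ and almost every $A$. *Some channel is identifiable for every regular latent law if and only if no positive definite completion exists, whether or not $K$ and $A$ are known.* Such a completion exists exactly when the Gaussian graphical model on $G$ has a maximum likelihood estimate, with the columns of $B$ as samples [12], [13]. Thus the degeneracy that prevents that estimate from existing is what makes blind calibration possible.

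**Remark 1** Theorem 3 is false for $K=3$. Take $M=3$ and the path with edges $\{1,2\}$ and $\{2,3\}$. Its two specified blocks are positive definite, so it has a positive definite completion. Given $y_2$, the coordinate $y_3$ is a monotone function of $y_1$, in a direction fixed by $A$. For increasing $h$ and $\hat A=A$, both $h(y)$ and $\hat y$ share this property. A monotone coupling is determined by its marginals, so $h(y)\sim\hat y$ forces equal joint laws. Theorem 2 for the complete graph then makes each $h_m$ affine on the intervals in $J_m$.

### D. A Learning Criterion

The fitting term of [2] extends naturally to pairs. Let $\Omega$ be a PSD matrix with positive diagonal that vanishes at the non-edges of $G$, and consider

$$\mathcal L(f,\Omega)=\sum_{i,j}\Omega_{ij}\,\mathbb E[f_i(x_i)f_j(x_j)].$$

Every term can be estimated from the observed pairs. One minimizes over $\Omega$ and continuous invertible $f_m$. The autoencoder penalty of [2] remains usable, since it involves one channel at a time. If some such $\Omega$ satisfies $\Omega B=0$, then $f=g^{-1}-a_K$ attains $\mathcal L=0$.

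**Proposition 1** *For almost every $A$, if a regular model satisfies $\mathcal L(f,\Omega)=0$ and channel $m$ has fewer than $D$ neighbors, then $f_m\circ g_m$ is affine on each interval in $J_m$.*

*Proof:* We adapt the second-derivative argument of [2], [3]. Since $\Omega$ is PSD, $\sum_j\Omega_{mj}(f_j\circ g_j)(y_j)=0$ on $\{p>0\}$. This sum has at most $D$ nonzero terms.

Rank-one matrices span the $D$-dimensional space of symmetric $d\times d$ matrices. So, for almost every $A$, any $D$ or fewer of the $b_jb_j^\top$ are linearly independent. Choose a symmetric $H$ with $b_m^\top Hb_m=1$ and $b_j^\top Hb_j=0$ for every neighbor $j$. Applying $\sum_{k,l}H_{kl}\partial_{z_k}\partial_{z_l}$ in the sense of distributions gives $(f_m\circ g_m)''=0$ on $J_m$. ■

## IV. Results for Specific Patterns

In this section, $M\ge K\ge3$, and all statements hold for almost every $A$. We first count the pairs that are needed.

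**Corollary 1** *Every channel in a clique of size $K$ is tied, and every tied channel has at least $K-1$ neighbors. Hence identifying all distortions requires at least $M(K-1)/2$ pairs, and this number suffices when $K$ divides $M$.*

*Proof:* Any $d$ rows of $B$ are independent. The block of $BB^\top$ on a $K$-clique therefore has a null vector without zero entries. Padded with zeros, it is a null vector of every completion, so the channels of the clique are tied.

If $m$ has fewer than $d$ neighbors, replace $b_m$ by its orthogonal projection onto the span of their rows. This lowers the $m$th diagonal entry of the Gram matrix and preserves the other specified entries. So $m$ is untied. The bound follows by summing degrees, and disjoint cliques attain it. ■

Cliques are not necessary. Suppose that the channels belong to two instruments, and each sample contains one channel from each. Then $G$ is complete bipartite and has no triangles.

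**Corollary 2** *Let $c_m=\pm1$ indicate the group of channel $m$. If some symmetric matrix $H$ satisfies*

$$c_m\,b_m^\top Hb_m>0\quad\text{for all }m,\tag{8}$$

*then no channel is tied. Otherwise, all channels are tied. If the $c_m$ are independent fair signs, and an empty group counts as a failure, then*

$$\mathbb P(\text{all distortions are identifiable})=2^{-(M-1)}\sum_{r\ge D}\binom{M-1}{r}.\tag{9}$$

*Proof:* Condition (8) is the quadric separation criterion of Connelly and Gortler [14] for bipartite frameworks. The matrix $\Omega$ below is their stress matrix.

If (8) holds, replace each $b_m$ by $\exp(-tc_mH)b_m$ with $t>0$ small. This preserves inner products across the groups and strictly lowers every norm. Restoring the diagonal of the new Gram matrix gives a positive definite completion.

If (8) fails, Gordan's alternative gives a nonzero $\alpha\ge0$ with $\sum_m\alpha_mc_mb_mb_m^\top=0$. By general position, more than $D$ coefficients are positive, and the corresponding matrices span all symmetric matrices. We may thus perturb $\alpha$, preserving the relation, so that every coefficient is positive. The sums $\sum\alpha_mb_mb_m^\top$ over the two groups then equal a common matrix $Q\succ0$.

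Put $\Lambda=\operatorname{Diag}(\sqrt\alpha)$, and split $\Lambda BQ^{-1/2}$ by groups into blocks $U_+$ and $U_-$. Both have orthonormal columns. Hence

$$\Omega=\Lambda\begin{bmatrix}I&-U_+U_-^\top\\-U_-U_+^\top&I\end{bmatrix}\Lambda$$

is PSD, vanishes at the non-edges, and satisfies $\Omega B=0$. Every completion $C$ has $\operatorname{tr}(\Omega C)=\operatorname{tr}(\Omega BB^\top)=0$, so $W\subseteq\ker\Omega$. Since $\Omega_{mm}>0$, every channel is tied.

Finally, for $M$ vectors in general position in $\mathbb R^D$, exactly $2\sum_{r<D}\binom{M-1}{r}$ sign patterns are realized by a linear functional [15]. Applying this to the $b_mb_m^\top$ gives (9). ■

The probability in (9) equals $1/2$ at $M=K(K-1)$. If $K\to\infty$ and $M/K^2\to c$, it tends to zero for $c<1$ and to one for $c>1$.

For comparison, suppose that $g$ is known and each group has at least $d$ channels. Change latent coordinates so that the covariance of $y$ is $BB^\top$. The PSD matrices of rank $d$ with the same cross block are the Gram matrices of the vectors $\exp(-c_mH)b_m$, with $H$ symmetric. The map from $H$ to their diagonals has derivative $H\mapsto(-2c_mb_m^\top Hb_m)_m$ at zero, which is injective once $M\ge D$. So $D$ channels already determine the covariance locally in the linear problem, whereas unknown distortions require about $2D$. For $1/2<c<1$, with high probability, the linear problem is locally well posed and yet Theorem 3 applies.

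## V. Conclusion

We determined which patterns of channel pairs identify the distortions of a simplex-structured post-nonlinear mixture. Although the distortions and the latent density are nonparametric, the answer is a finite-dimensional condition on PSD completions. When that condition fails at every channel, the ambiguity can persist with a known mixing matrix.

Our results concern population distributions and the removal of the distortions. Theorem 2 holds for every regular latent law, whereas Theorem 3 constructs particular laws, with possibly disconnected supports, arbitrarily close to any given one. Finite-sample rates, and a channel-by-channel characterization with known $K$ when only some channels are tied, remain open.
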